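# EXACT MINIMAX CONFIDENCE LIMITS FOR NORMAL LOCATION WITH ADVERSARIAL OUTLIERS

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn from a contamination neighborhood of a normal distribution with known scale. An adversary inspects it, deletes $k_1$ observations and inserts $k_2$ arbitrary values. For every $n>k_1+k_2$ and every $\delta$ exceeding the minimax bias of the neighborhood, we find an estimate that minimizes the larger of the worst-case probabilities of overshooting and of undershooting the location by more than $\delta$. The optimum is exact at each sample size and is taken over all randomized estimates. The estimate resembles an $M$-estimate, but has one explicit score function for each rank. It yields the shortest fixed-length intervals with prescribed tail errors, and it reduces to Huber's 1968 estimate when $k_1=k_2=0$. The underlying result is a Neyman–Pearson lemma for adversarially edited samples. It holds for smooth pairs of densities with monotone likelihood ratio and strictly monotone ratios of hazard rates and of reversed hazard rates.

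*Key words and phrases.* Robust location, finite sample minimax, adversarial contamination, confidence intervals.

**1. Introduction.** Huber (1965) showed that the minimax test between two gross error neighborhoods is a censored probability ratio test. By inverting it, Huber (1968) obtained confidence limits for location that are minimax among all procedures at every sample size. Huber and Strassen (1973) extended the testing result to capacities. Most later optimality theory for robust intervals is asymptotic. Fraiman, Yohai and Zamar (2001), whose work prompted this paper, keep the fraction of contamination fixed and minimize an approximation to the interval length over monotone $M$-estimates.

All these results take the reported observations to be independent. One may prefer to assume only that a bounded number of values were added, removed or altered, possibly in the light of the data. This is the model behind the finite sample breakdown point [Donoho and Huber (1983)], and it is now called strong or adversarial contamination. The reported sample no longer has a product distribution, so the method of least favorable pairs does not apply.

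For testing in this model, Mo, Hespanha and Sinopoli (2014) showed that an optimal rule compares Hamming-type distances to two sets. They constructed it when the adversary controls $(n-1)/2$ observations. Delgosha, Hassani and Pedarsani (2021) studied a general Gaussian version, regarded the exact optimum as intractable, and gave bounds that meet asymptotically for diagonal covariances. Error exponents were studied by Barni and Tondi (2013), and sample complexities by Vallinayagam, Pensia and Jog (2026). The problem is dual to a transport problem [Strassen (1965); Bhagoji, Cullina and Mittal (2019)], for which Yu (2019) proved limit theorems. We know of no earlier exact solution for normal observations with a general sample size and number of outliers.

We give such a solution, and we allow adversarial editing on top of ordinary contamination. The argument has three steps. First, a compression reduces the problem to monotone tests between the largest order statistics of one sample and the smallest order statistics of another. Second, the likelihood ratio of these two laws is not monotone, but we show that each order statistic can be censored without loss at points that depend on its rank. Third, we show that the best monotone tests for the censored data are thresholds of a single additive statistic.

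Section 2 defines the model and the score functions. Section 3 solves the testing problem, and Section 4 derives the minimax estimate and intervals. The Appendix contains the proofs.

**2. Definitions and assumptions.** Let $x=(x_1,\dots,x_n)$ have independent, identically distributed coordinates. Fix integers $k_1,k_2\ge0$ and put

$$K=k_1+k_2,\qquad m=n-K.$$

We assume throughout that $K\ge1$ and $m\ge1$. Let $\mathscr Y(x)$ be the set of samples obtained from $x$ by deleting $k_1$ values and inserting $k_2$ real numbers. The case $k_1=0$ describes $k_2$ added outliers. The case $k_1=k_2=k$ describes the replacement of at most $k$ observations.

The statistician sees some $y\in\mathscr Y(x)$, which has size $m+2k_2$. Let $z_i=y_{(k_2+i)}$, $1\le i\le m$, be its central order statistics. At least $i$ of the $k_2+i$ smallest reported values are original, and at least $k_2+i$ of the $i+K$ smallest original values survive. Hence

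$$x_{(i)}\le z_i\le x_{(i+K)},\qquad 1\le i\le m. \tag{2.1}$$

The adversary attains all the upper bounds at once by deleting the smallest values and inserting very large ones. The lower bounds are attained similarly.

A *test* of $P$ against $Q$ is a Borel function $\chi(y)\in[0,1]$, the probability of rejecting $P$. Its worst-case errors are

$$e_0(\chi)=\mathrm E_P\sup_{y\in\mathscr Y(x)}\chi(y),\qquad e_1(\chi)=\mathrm E_Q\sup_{y\in\mathscr Y(x)}\{1-\chi(y)\}. \tag{2.2}$$

Thus the adversary knows the data, their distribution and the test, but not the outcome of the statistician's randomization. The integrands are universally measurable, and (2.2) is unchanged if one maximizes over measurable attacks instead [Bertsekas and Shreve (1978), Propositions 7.47 and 7.50].

Let $p,q$ be the densities, write $P(t),Q(t)$ for the distribution functions, and put $\bar P=1-P$ and $\bar Q=1-Q$. Let $\mu$ be the law of the $m$ largest order statistics of a sample of size $n$ from $P$. Let $\nu$ be the law of the $m$ smallest order statistics of a sample of size $n$ from $Q$. On $\Omega=\{z_1<\dots<z_m\}$ their densities are

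$$\frac{n!}{K!}\,P(z_1)^K\prod_{i=1}^m p(z_i)\qquad\text{and}\qquad\frac{n!}{K!}\,\bar Q(z_m)^K\prod_{i=1}^m q(z_i). \tag{2.3}$$

We order vectors coordinatewise, and "increasing" is meant in the weak sense. If $D\subset\mathbb R^m$ is an increasing set, then by (2.1) the test that rejects when $z\in D$ has

$$e_0=\mu(D),\qquad e_1=1-\nu(D). \tag{2.4}$$

Put $L=q/p$ and $\ell=\log L$. Define the hazard rates, the reversed hazard rates and their ratios by

$$h_P=\frac p{\bar P},\quad h_Q=\frac q{\bar Q},\quad g_P=\frac pP,\quad g_Q=\frac qQ,\qquad u=\frac{h_Q}{h_P},\quad v=\frac{g_P}{g_Q}.$$

Our assumptions are the following.

A1. The densities $p$ and $q$ are positive and continuous on $\mathbb R$, and $L$ is increasing.

A2. There is a nonempty interval $J=(t_-,t_+)$, possibly $\mathbb R$, such that $L$ is continuously differentiable on $J$ and constant on each side of $J$.

A3. On $J$, $u$ is strictly increasing and $v$ is strictly decreasing.

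SCORE FUNCTIONS. For $0\le i\le m$ let

$$U_i=(n-i)h_Q-(m-i)h_P,\qquad V_i=(i+K)g_P-i\,g_Q,$$

$$a_i=\inf\{t\in J:V_i(t)<0\},\qquad b_i=\sup\{t\in J:U_i(t)<0\}, \tag{2.5}$$

with $\inf\varnothing=t_+$ and $\sup\varnothing=t_-$. When these truncation points lie in $J$, they solve

$$v(a_i)=\frac i{i+K},\qquad u(b_i)=\frac{m-i}{n-i}. \tag{2.6}$$

Both sequences are nonincreasing in $i$. On $J$, $U_i(t)$ has the sign of $t-b_i$ and $V_i(t)$ has the sign of $a_i-t$. By A2, $u=1$ on $[t_+,\infty)$ and $v=1$ on $(-\infty,t_-]$. Therefore

$$U_i(t)\ge0\ \text{ for all real }t\ge b_i,\qquad V_i(t)\ge0\ \text{ for all real }t\le a_i. \tag{2.7}$$

For the same reason, $b_i<t_+$ if $t_+$ is finite, and $a_i>t_-$ if $t_-$ is finite.

For $1\le i\le m$ define

$$w_i(t)=\begin{cases}\ell'(t)-\max\{0,\,U_i(t),\,V_{i-1}(t)\},&a_i<t<b_{i-1},\\0,&\text{otherwise,}\end{cases} \tag{2.8}$$

and

$$\psi_i(t)=\int_0^t w_i(s)\,ds,\qquad S(z)=\sum_{i=1}^m\psi_i(z_i). \tag{2.9}$$

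LEMMA 1. *Under* A1–A3, *$w_i$ is locally bounded and is positive on $(a_i,b_{i-1})$. In particular, $S$ is continuous and increasing.*

A *threshold set* is a set $\{S>s\}$ or $\{S\ge s\}$ with $-\infty\le s\le\infty$. A *threshold test* rejects when $z$ lies in a threshold set.

**3. Minimax tests.** The statistic $S$ plays the part that the log likelihood ratio plays when there is no adversary.

THEOREM 1. *Assume* A1–A3.

(a) *For every $\lambda>0$,*

$$\min_\chi\,\{\lambda e_0(\chi)+e_1(\chi)\}=\min_D\,\{\lambda\mu(D)+1-\nu(D)\}, \tag{3.1}$$

*where $\chi$ ranges over all tests and $D$ over the threshold sets. Both minima are attained.*

(b) *For every test there is a mixture of at most two threshold tests whose errors $e_0$ and $e_1$ are both no larger.*

REMARK 1. When $k_1=k_2$, one may let replaced values keep their positions and let the test depend on these positions. Theorem 1 remains true. It also holds for observations in any standard Borel space, with $S$ applied to their log likelihood ratios, provided the two laws of that ratio satisfy A1–A3.

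REMARK 2. Conditions A1–A3 hold with $J=\mathbb R$ if $p$ is positive and strictly log-concave and $q(t)\propto e^{\kappa t}p(t)$ with $\kappa>0$. Indeed,

$$1/u(t)=\mathrm E_P(e^{\kappa(X-t)}\mid X>t),\qquad v(t)=\mathrm E_P(e^{-\kappa(t-X)}\mid X<t),$$

and for $s>0$ the ratio $\bar P(t+s)/\bar P(t)$ strictly decreases in $t$, while $P(t-s)/P(t)$ strictly increases. Together with Remark 1, this covers any two distinct multivariate normal laws with a common nonsingular covariance matrix.

Let $d_H$ denote Hamming distance. The same statistic solves Strassen's transport problem for this cost at every $n$.

COROLLARY 1. *Under* A1–A3, *the supremum of $\Pr\{d_H(X,X')\le K\}$ over all couplings of $X\sim P^n$ and $X'\sim Q^n$ equals* (3.1) *with $\lambda=1$.*

**4. Confidence intervals of minimax length.** We take the known scale to be 1. Let $0\le\varepsilon<1/2$, and suppose that the unedited sample comes from a distribution in

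$$\mathscr V_\theta=\{(1-\varepsilon)\Phi(\cdot-\theta)+\varepsilon H:\ H\text{ arbitrary}\}.$$

The choice $\varepsilon=0$ gives the pure adversarial model. An estimate $T$ may be randomized and may take the values $\pm\infty$. Its worst-case tail errors are

$$R^+(T)=\sup_\theta\sup_{F\in\mathscr V_\theta}\mathrm E_F\sup_{y\in\mathscr Y(x)}\Pr(T>\theta+\delta\mid y)$$

and $R^-(T)$, defined likewise from the event $T<\theta-\delta$. Following Huber (1968), we seek

$$R(\delta)=\inf_T\max\{R^+(T),R^-(T)\}. \tag{4.1}$$

Let $\delta_0=\Phi^{-1}(1/\{2(1-\varepsilon)\})$ be the minimax bias. If $\delta<\delta_0$, the neighborhoods of two locations more than $2\delta$ apart intersect, and no estimate has risk below $1/2$. We therefore assume $\delta>\delta_0$.

There is then a unique $c\in(0,\infty]$, infinite when $\varepsilon=0$, such that

$$e^{-2\delta c}\Phi(\delta-c)-\Phi(-\delta-c)=\frac{\varepsilon}{1-\varepsilon}.$$

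With $\phi=\Phi'$, Huber's least favorable pair $P\in\mathscr V_{-\delta}$, $Q\in\mathscr V_\delta$ has densities

$$p(t)=(1-\varepsilon)\max\{\phi(t+\delta),\,e^{-2\delta c}\phi(t-\delta)\},\qquad q(t)=p(-t). \tag{4.2}$$

This pair satisfies A1 and A2 with $J=(-c,c)$, and $\ell'=2\delta$ on $J$. Let $h(t)=\phi(t)/\Phi(-t)$. On $J$,

$$u(t)=\frac{h(t-\delta)}{h(t+\delta)}\left\{1+\frac{\varepsilon}{(1-\varepsilon)\Phi(-t-\delta)}\right\},\qquad v(t)=u(-t). \tag{4.3}$$

For a standard normal $Z$ we have $(\log h)''(t)=-\mathrm{Var}(Z\mid Z>t)<0$, so A3 holds too. In this section $\mu$, $\nu$, $\psi_i$ and $S$ refer to the pair (4.2).

Write $\tilde z=(-z_m,\dots,-z_1)$. This reflection exchanges $\mu$ and $\nu$. Also $a_i=-b_{m-i}$ and $w_i(t)=w_{m+1-i}(-t)$, so that $S(\tilde z)=-S(z)$. For a threshold set $D$ define

$$D^*=\{z:\tilde z\notin D\},\qquad T_D=\sup\{t:(z_1-t,\dots,z_m-t)\in D\}.$$

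Then $D^*$ is again a threshold set, and $T_D$ is translation equivariant.

THEOREM 2. *Let $0\le\varepsilon<1/2$ and $\delta>\delta_0$.*

(a) *Let $D$ be a threshold set minimizing $\mu(D)+1-\nu(D)$. The estimate that equals $T_D$ or $T_{D^*}$, with probability $1/2$ each, attains the infimum* (4.1), *and*

$$R(\delta)=\tfrac12\{\mu(D)+1-\nu(D)\}.$$

(b) *If $m\ge2$ and $R(\delta)<1/8$, one may take $D=\{S>0\}$. The minimax estimate is then the smallest or the largest root $t$ of*

$$\sum_{i=1}^m\psi_i\big(y_{(k_2+i)}-t\big)=0, \tag{4.4}$$

*with probability $1/2$ each, and $R(\delta)$ equals*

$$R_0(\delta)=\mu(S>0)+\tfrac12\mu(S=0).$$

The estimate built from $D=\{S>0\}$ always has tail errors at most $R_0(\delta)$. Hence, for $m\ge2$, $\delta>\delta_0$ and $\gamma<1/8$, an interval $T\pm\delta$ with both tail errors at most $\gamma$ exists if and only if $R_0(\delta)\le\gamma$, and (4.4) then provides its center. This determines the shortest fixed-length equal-tailed interval at every nominal level $1-2\gamma$ above 75%. The proof also shows that $R^+(T)+R^-(T)\ge2R(\delta)$ for all $T$, so nothing is gained by dividing the error unequally between the tails.

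REMARK 3. If we put $K=0$ in (2.5) and (2.8), every $w_i$ equals $2\delta$ on $(-c,c)$, and (4.4) becomes Huber's estimating equation. For $K\ge1$ the truncation points depend on the rank. The $j$th largest retained residual is truncated from above where $u=j/(j+K)$, so more extreme ranks are truncated sooner.

EXAMPLE. Let $m=2$ and suppose that $b_1>0$. Then $S(z)=\psi_1(z_1)-\psi_1(-z_2)$. If $z_2-z_1\le2b_1$, the only root of (4.4) is the sample median $(z_1+z_2)/2$. Otherwise the estimate is $z_1+b_1$ or $z_2-b_1$, chosen by a fair coin.

This rule is strictly better than the sample median. The corresponding tests differ only on $\{z_1\le-b_1,\ z_2\ge b_1\}$, apart from a null set. Given this event, $z_2$ and $-z_1$ are independent under $\mu$, with hazard rates $h_P<(K+1)h_Q$ on $(b_1,\infty)$. The median therefore overshoots with conditional probability greater than $1/2$.

REMARK 4. Criterion (4.1) controls the two tails separately. The minimax value of the two-sided probability $\Pr(|T-\theta|>\delta)$, which is the criterion of Fraiman, Yohai and Zamar (2001), lies between $R(\delta)$ and $2R(\delta)$. We do not determine it, nor do we treat unknown scale.

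## APPENDIX

Conditions A1–A3 are in force throughout. For $\lambda>0$ let

$$M(\lambda)=\sup_f\int f\,d(\nu-\lambda\mu),$$

where $f$ ranges over the increasing Borel functions from $\Omega$ to $[0,1]$. We borrow three general devices: coordinate compression [see Bollobás and Leader (1991)], the pooling idea of isotonic regression [Barlow et al. (1972)], and coupling through hazard rates [Shaked and Shanthikumar (1987)].

PROOF OF LEMMA 1. If $(a_i,b_{i-1})$ is nonempty, its finite endpoints lie in $J$, which gives local boundedness. On this interval $U_{i-1}<0$, $V_i<0$ and $u<1$. Differentiating $u=L\bar P/\bar Q$ and $v=Q/(LP)$ gives

$$\ell'=(\log u)'+h_P-h_Q,\qquad \ell'-U_i=(\log u)'-U_{i-1},\qquad \ell'-V_{i-1}=-(\log v)'-V_i.$$

All three expressions are positive by A3. □

The next lemma reduces the problem to increasing functions of $z$.

LEMMA 2. *Let $\chi^+,\chi^-:\mathbb R^n\to[0,1]$ be universally measurable, and suppose that $\chi^-(x')\le\chi^+(x)$ whenever $d_H(x,x')\le K$. Then $\mathrm E_Q\chi^--\lambda\mathrm E_P\chi^+\le M(\lambda)$.*

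PROOF. Call $A$ and $B$ *separated* if $d_H>K$ on $A\times B$. For $0<s<1$ the sets $\{\chi^+\le s\}$ and $\{\chi^->s\}$ are separated, and they contain Borel sets of the same $P^n$- and $Q^n$-measure, respectively. By integration over $s$, it suffices to prove that

$$Q^n(B)-\lambda\{1-P^n(A)\}\le M(\lambda) \tag{A.1}$$

for separated Borel sets $A$ and $B$.

Fix a coordinate $j$. Let $A_x\subset\mathbb R$ be the section of $A$ obtained by fixing all the other coordinates of $x$, and define $B_x$ likewise. Put

$$A'=\{x:P(x_j)<P(A_x)\},\qquad B'=\{x:\bar Q(x_j)<Q(B_x)\}.$$

These are Borel sets with $P^n(A')=P^n(A)$ and $Q^n(B')=Q^n(B)$.

They are also separated. Suppose that $x\in A'$, $x'\in B'$ and $d_H(x,x')\le K$. The sections $A_x$ and $B_{x'}$ are nonempty. Since $A$ and $B$ are separated, $x$ and $x'$ must differ in exactly $K$ coordinates other than $j$, and $A_x$ and $B_{x'}$ must be disjoint. In particular $x_j=x_j'=t$, say. Now $P(A_x)>P(t)$ and $L$ is increasing, so the Neyman–Pearson lemma gives $Q(A_x)\ge Q(t)$. As $Q(B_{x'})>\bar Q(t)$, the two sections intersect, a contradiction.

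The set $B'$ is increasing in coordinate $j$. It remains increasing in any other coordinate in which $B$ was, because nested sections have ordered measures. After treating $j=1,\dots,n$ in turn, we may therefore assume that $B$ is increasing.

For $z\in\Omega$, let $f(z)$ be the limit, as $t\to\infty$, of the probability that a uniformly random permutation of $(z_1,\dots,z_m,t,\dots,t)\in\mathbb R^n$ lies in $B$. Then $f$ is increasing and Borel. Condition on the order statistics of a sample from $Q$ and raise the largest $K$ of them. This shows that $Q^n(B)\le\int f\,d\nu$.

Now condition on the order statistics of a sample from $P$ and replace the smallest $K$ of them by $t$. If the new vector lies in $B$, the old one is not in $A$. Hence $1-P^n(A)\ge\int f\,d\mu$, and (A.1) follows. □

CENSORING. For $1\le i\le m-1$ put $\alpha_i=a_i$ and $\beta_i=\max(a_i,b_i)$. Put $\alpha_0=\beta_0=\infty$ and $\alpha_m=\beta_m=-\infty$. Both sequences are nonincreasing, $\alpha_i\le\beta_i$, and

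$$\alpha_i<\beta_i\ \Longrightarrow\ \alpha_i=a_i,\ \ \beta_i=b_i,\ \text{ and each of these lies in }J\text{ if it is finite.} \tag{A.2}$$

For $z\in\Omega$, call rank $i$ *low* if $z_i\le\alpha_i$, *high* if $z_i>\beta_{i-1}$, and *free* otherwise. Let $\pi_i(z)$ equal $-\infty$, $+\infty$ or $z_i$ in these three cases, and let $\pi=(\pi_1,\dots,\pi_m)$. By (2.8) and Lemma 1, $S$ is an increasing function of $\pi$.

The low ranks are $1,\dots,l$ and the high ranks are $r+1,\dots,m$, for some $l\le r$ with $l<m$ and $r\ge1$. Put

$$\sigma=\min(\alpha_l,z_{l+1}),\qquad\tau=\max(\beta_r,z_r).$$

These are functions of $\pi$, since for $l=r$ they equal $\alpha_l$ and $\beta_l$. Given $\pi$, and ignoring boundaries, the only constraints on the censored coordinates are

$$z_1<\dots<z_l<\sigma,\qquad\tau<z_{r+1}<\dots<z_m. \tag{A.3}$$

Call a Borel set $D\subset\Omega$ *$\pi$-increasing* if $z\in D$ and $\pi(z')\ge\pi(z)$ imply $z'\in D$.

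LEMMA 3. *$M(\lambda)$ is the supremum of $(\nu-\lambda\mu)(D)$ over the $\pi$-increasing sets $D$.*

PROOF. By (2.3) and (A.3), the low and high blocks are conditionally independent given $\pi$, under both $\mu$ and $\nu$.

Under $\mu$ the high block is an ordered sample of size $m-r$ from $P$ conditioned to $(\tau,\infty)$. Under $\nu$ it consists of the smallest $m-r$ values of a sample of size $n-r$ from $Q$ conditioned to $(\tau,\infty)$. It can thus be generated upward from $\tau$, with rank $i+1$ having hazard rate $(m-i)h_P$ under $\mu$ and $(n-i)h_Q$ under $\nu$. Explicitly, the point $t'$ that follows $t$ is found by equating the integral of the rate over $(t,t')$ to a standard exponential variable. It increases with $t$ and decreases when the rate increases.

Similarly, the low block is generated downward from $\sigma$, with rank $i$ having rate $(i+K)g_P$ under $\mu$ and $i\,g_Q$ under $\nu$. In the comparisons below, all constructions share one independent exponential variable for each rank and direction.

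For $r\le i<m$ and $t>\tau$ we have $t>b_i$, so $U_i(t)\ge0$ by (2.7). For $1\le i\le l$ and $t<\sigma$ we have $V_i(t)\ge0$ in the same way. By induction, each point generated under $\nu$ is at most the corresponding point generated under $\mu$. Hence, for increasing $f:\Omega\to[0,1]$,

$$\mathrm E_\nu(f\mid\pi)\le\mathrm E_\mu(f\mid\pi)=:\bar f(\pi). \tag{A.4}$$

We next show that $\bar f$ is increasing. Take two values $\pi\le\pi'$, so that $l'\le l$ and $r'\le r$. Generate $z$ and $z'$ from their conditional laws under $\mu$.

If $l'<i\le r$, then $z_i\le z_i'$. Indeed, either rank $i$ is free in both vectors, or $z_i\le\alpha_i<z_i'$, or $z_i\le\beta_{i-1}<z_i'$.

The ranks above $r$ are generated upward in both vectors, from $\max(\beta_r,z_r)$ and $\max(\beta_r,z_r')$, respectively. The first starting point is at most the second, by the preceding step if $r>l'$, and because $z_r\le\alpha_r\le\beta_r$ if $r=l'$. So $z_i\le z_i'$ for $i>r$.

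The ranks $i\le l'$ are generated downward from $\min(\alpha_{l'},z_{l'+1})$ and $\min(\alpha_{l'},z'_{l'+1})$. These starting points are ordered in the same way, since $z_{l'+1}\le z'_{l'+1}$. Thus $z\le z'$, and $\bar f(\pi)\le\bar f(\pi')$.

By (A.4),

$$\int f\,d(\nu-\lambda\mu)\le\int_0^1(\nu-\lambda\mu)\{\bar f(\pi)>s\}\,ds,$$

and the sets on the right are $\pi$-increasing. Conversely, every $\pi$-increasing set is increasing. □

Integrating (2.3) over (A.3) shows that the likelihood ratio of $\pi$, under $\nu$ relative to $\mu$, is

$$\rho=\eta_l(\sigma)\,\xi_r(\tau)\prod_{l<i\le r}L(z_i), \tag{A.5}$$

where

$$\eta_i=\binom{i+K}{K}\frac{Q^{\,i}}{P^{\,i+K}},\qquad\xi_i=\binom{n-i}{K}^{-1}\frac{\bar Q^{\,n-i}}{\bar P^{\,m-i}}.$$

These functions satisfy

$$(\log\eta_i)'=-V_i,\quad(\log\xi_i)'=-U_i,\quad\frac{\eta_i}{L\eta_{i-1}}=\frac{i+K}{i}\,v,\quad\frac{L\xi_i}{\xi_{i-1}}=\frac{n-i+1}{m-i+1}\,u. \tag{A.6}$$

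The ratio $\rho$ may still fail to be monotone where a single coordinate equals both $\sigma$ and $\tau$. To deal with this, define a *cut* to be a set

$$C=\{z\in\Omega:z_i>t\}\qquad\text{with }t\in\mathbb R,\quad\beta_i\le t\le\alpha_{i-1}.$$

Let $z\in C$ and $z'\notin C$. All ranks above $i$ are high in $z$, and all ranks below $i$ are low in $z'$. Rank $i$ is not low in $z$ and not high in $z'$, so $\pi_i(z')<\pi_i(z)$. Thus

$$z\in C,\ z'\notin C\ \Longrightarrow\ \pi(z')\le\pi(z),\quad\pi(z')\ne\pi(z). \tag{A.7}$$

It follows that every cut is $\pi$-increasing, and that every $\pi$-increasing set either contains $C$ or is contained in $C$. In particular, the cuts are nested. We say that a cut *splits* a set if that set meets both the cut and its complement.

LEMMA 4. *If $W\subset\Omega$ is convex and no cut splits it, then $\log\rho-S$ is constant almost everywhere on $W$.*

PROOF. The boundary of a convex set is null, so we may assume that $W$ is open. Since no cut splits $W$,

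$$z_i>\alpha_{i-1}\quad\text{or}\quad z_i<\beta_i\qquad\text{for all }z\in W\text{ and all }i. \tag{A.8}$$

It suffices to show that $\log\rho-S$ is constant when a single coordinate $z_i$ moves within $W$. While rank $i$ is low or high, neither $\rho$ nor $S$ changes.

While rank $i$ is free, $\rho$ is continuous. Moreover, $\tau$ moves with $z_i$ exactly when $z_i>\beta_i$, and then $r=i$. Likewise $\sigma$ moves with $z_i$ exactly when $z_i<\alpha_{i-1}$, and then $l=i-1$. By (A.5) and (A.6), except at finitely many points,

$$\frac{\partial\log\rho}{\partial z_i}=\ell'-U_i\,1\{z_i>\beta_i\}-V_{i-1}\,1\{z_i<\alpha_{i-1}\}, \tag{A.9}$$

with all functions evaluated at $z_i$. By (A.8) there are two cases.

Suppose that $\alpha_{i-1}<z_i<\beta_{i-1}$. By (A.2), $a_i\le a_{i-1}<z_i<b_{i-1}$. Then $V_{i-1}<0$, and $z_i>\beta_i$ if and only if $U_i>0$. So (A.9) equals $w_i(z_i)$.

Suppose that $\alpha_i<z_i<\beta_i$. By (A.2), $a_i<z_i<b_i\le b_{i-1}$. Then $U_i<0$, and $z_i<\alpha_{i-1}$ if and only if $V_{i-1}>0$. Again (A.9) equals $w_i(z_i)$.

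It remains to check that $\rho$ has no jump when rank $i$ changes status. If $z_i$ crosses $\beta_{i-1}$ upward, (A.8) forces $\alpha_{i-1}<\beta_{i-1}$, so $\beta_{i-1}=b_{i-1}\in J$. In (A.5), the factor $L\xi_i$ at this point is replaced by $\xi_{i-1}$, and the other factors vary continuously. If $z_i$ crosses $\alpha_i$ downward, (A.8) forces $\alpha_i<\beta_i$, so $\alpha_i=a_i\in J$. The factor $L\eta_{i-1}$ at this point is then replaced by $\eta_i$. In both cases the two factors agree, by (2.6) and (A.6). □

LEMMA 5. *If a cut $C$ satisfies $(\nu-\lambda\mu)(C)=M(\lambda)$, then $C$ agrees almost everywhere with a threshold set.*

PROOF. Let $C=\{z_i>t\}$, and let $N$ be the number of coordinates of $z$ not exceeding $t$. Let $f_\mu$ and $f_\nu$ be the densities of $z_i$ at $t$. The binomial formulas for the density of an order statistic give

$$f_\nu=(n-i+1)\,h_Q(t)\,\nu(N=i-1),\qquad f_\mu\le(m-i+1)\,h_P(t)\,\mu(N=i-1), \tag{A.10}$$

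$$f_\nu\le i\,g_Q(t)\,\nu(N=i),\qquad f_\mu=(i+K)\,g_P(t)\,\mu(N=i). \tag{A.11}$$

The inequality in (A.10) is strict exactly when $i=1$, and that in (A.11) is strict exactly when $i=m$.

Since $C$ is optimal among increasing sets, varying $t$ gives $f_\nu=\lambda f_\mu$. Comparing $C=\{N\le i-1\}$ with $\{N\le i-2\}$ and with $\{N\le i\}$ gives

$$\nu(N=i-1)\ge\lambda\mu(N=i-1),\qquad\nu(N=i)\le\lambda\mu(N=i). \tag{A.12}$$

By (A.10)–(A.12), $U_{i-1}(t)\le0$ and $V_i(t)\le0$. Thus $u(t)<1$ and $v(t)<1$, so that $t\in J$ and $a_i\le t\le b_{i-1}$.

Suppose that $t=a_i$. Then $V_i(t)=0$, which forces equality in (A.11) and in the second part of (A.12). So $i<m$, and $\{z_{i+1}>t\}$ is also optimal. The preceding paragraph used only optimality, and applied to this set it gives $U_i(t)\le0$. Then $U_{i-1}(t)<0$, that is, $t<b_{i-1}$.

In all cases, therefore, $a_i<b_{i-1}$. By Lemma 1, $\psi_i$ is strictly increasing immediately to the right or immediately to the left of $t$.

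Since $\beta_i\le t\le\alpha_{i-1}$, the function $\psi_j$ is constant on $(-\infty,t]$ for $j<i$ and on $[t,\infty)$ for $j>i$. Put $s=\sum_j\psi_j(t)$. Then $S(z)-s\ge\psi_i(z_i)-\psi_i(t)$ on $C$, and the reverse inequality holds off $C$. Hence $C$ agrees with $\{S>s\}$ or with $\{S\ge s\}$ outside $\{z_i=t\}$. □

PROOF OF THEOREM 1. We first show that a threshold set attains $M(\lambda)$.

Let $D$ be $\pi$-increasing. Let $C_-$ be the union of the cuts contained in $D$, and let $C_+$ be the intersection of the remaining cuts. Then $C_-\subset D\subset C_+$. The cuts are nested, and for each rank their parameters $t$ form a closed interval. So each of $C_-$ and $C_+$ agrees almost everywhere with a cut, with $\varnothing$ or with $\Omega$.

The set $W=C_+\setminus C_-$ is an intersection of half-spaces with $\Omega$, and no cut splits it. By Lemma 4 there is an $s$ such that $\rho=\lambda e^{S-s}$ almost everywhere on $W$. All these sets are determined by $\pi$, so

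$$(\nu-\lambda\mu)(D)=(\nu-\lambda\mu)(C_-)+\int_{D\cap W}(\rho-\lambda)\,d\mu\le(\nu-\lambda\mu)(D'),$$

where $D'=C_-\cup(W\cap\{S>s\})$.

If $W\cap\{S>s\}$ is empty or equals $W$, then $D'$ is $C_-$ or $C_+$. Otherwise $W$ contains a point with $S>s$ and a point with $S\le s$. Then (A.7) shows that $S>s$ on $C_-$ and $S\le s$ off $C_+$, so $D'=\{S>s\}$.

By Lemma 3, $M(\lambda)$ is therefore the supremum of $\nu-\lambda\mu$ over the cuts and the threshold sets. The error pairs $(\mu(D),1-\nu(D))$ of the threshold sets form a compact set $\mathscr E$, because this nested family is closed under monotone limits. The error pairs of the cuts, together with those of $\varnothing$ and $\Omega$, also form a compact set. So the supremum is attained, and by Lemma 5 a threshold set attains it.

Now let $\chi$ be any test, and let $\chi^+(x)$ and $\chi^-(x)$ be its supremum and infimum over $\mathscr Y(x)$. If $d_H(x,x')\le K$, then $\mathscr Y(x)$ and $\mathscr Y(x')$ have a common element. To form it, take $m$ shared coordinates, $k_2$ of the other coordinates of $x$, and $k_2$ of the other coordinates of $x'$. Hence Lemma 2 applies and gives

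$$\lambda e_0(\chi)+e_1(\chi)\ge1-M(\lambda).$$

Together with (2.4), this proves (a).

For (b), note that $\operatorname{conv}\mathscr E+[0,\infty)^2$ is closed and convex and contains $(0,1)$ and $(1,0)$. An error pair outside it could be strictly separated from it by a linear form with two positive coefficients, contradicting (a). So every error pair is at least as large as some boundary point of $\operatorname{conv}\mathscr E$. In the plane, such a point is a convex combination of two points of $\mathscr E$.

Finally, consider Remark 1. When $k_1=k_2$, the common element above can be formed with every value in its own position, so the proof is unchanged. In a standard Borel space, sufficiency lets us write each observation as $G(t_j,\omega_j)$. Here $t_j$ is its log likelihood ratio, $\omega_j$ is an independent uniform variable, and $G$ is the same under both hypotheses. The lower bound follows by applying Lemma 2 for fixed $\omega$ and integrating over $\omega$. The upper bound follows from (2.1) applied to the $t_j$. □

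PROOF OF COROLLARY 1. Hamming distance is lower semicontinuous. Strassen's theorem [see Villani (2003), Corollary 1.28] therefore states that the infimum of $\Pr\{d_H(X,X')>K\}$ over couplings equals the supremum of $P^n(A)+Q^n(B)-1$ over separated closed sets. By (A.1) this is at most $M(1)$.

Conversely, let $D$ be a threshold set attaining $M(1)$. The sets

$$A=\{x:(x_{(K+1)},\dots,x_{(n)})\notin D\},\qquad B=\{x:(x_{(1)},\dots,x_{(m)})\in D\}$$

are separated, because $d_H(x,x')\le K$ implies $x'_{(i)}\le x_{(i+K)}$. So every coupling has $\Pr\{d_H>K\}\ge P^n(A)+Q^n(B)-1=M(1)$. □

PROOF OF THEOREM 2. (a) Given $T$, put $\chi(y)=\Pr(T>0\mid y)$. Since $P\in\mathscr V_{-\delta}$, we have $e_0(\chi)\le R^+(T)$. The translate of $Q$ by $s>0$ lies in $\mathscr V_{\delta+s}$, and under it the second error of $\chi$ is at most $R^-(T)$. As $s\downarrow0$ this translate converges to $Q$ in total variation, so $e_1(\chi)\le R^-(T)$. Theorem 1 now gives

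$$R^+(T)+R^-(T)\ge1-M(1).$$

For the upper bound, let $D$ be any threshold set. By equivariance we may take $\theta=-\delta$ in computing $R^+(T_D)$. If $T_D>0$, then $z\in D$, and by (2.1) also $(x_{(K+1)},\dots,x_{(n)})\in D$. The last event is increasing in the variables $\min(x_j,c)$ and depends only on them. Every $F\in\mathscr V_{-\delta}$ satisfies

$$F(t)\ge(1-\varepsilon)\Phi(t+\delta)=P(t)\qquad\text{for }t<c.$$

Hence $R^+(T_D)\le\mu(D)$. Similarly $R^-(T_D)\le1-\nu(D)$.

By reflection, $\mu(D^*)=1-\nu(D)$ and $1-\nu(D^*)=\mu(D)$. So both tail errors of the equal mixture of $T_D$ and $T_{D^*}$ are at most $\{\mu(D)+1-\nu(D)\}/2$. For a minimizing $D$ this equals $\{1-M(1)\}/2$, which proves (a).

(b) If $D$ is minimizing, so is $D^*$. Exchanging them if necessary, we may assume that $D\subset\{S>0\}\subset D^*$. Since $\mu(D^*)=1-\nu(D)\le2R(\delta)$, every Borel set $C$ with $D\subset C\subset D^*$ satisfies

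$$\mu(C)<1/4,\qquad1-\nu(C)<1/4. \tag{A.13}$$

We claim that no cut splits $E=\Omega\cap(D^*\setminus D)$. Suppose that the cut $C=\{z_i>t\}$ does. Since $D$ and $D^*$ are $\pi$-increasing, we then have $D\subset C\subset D^*$ within $\Omega$.

First let $2\le i\le m-1$. Then $b_i\le t\le a_{i-1}$, and (2.7) gives

$$\frac{\bar P(t)}{P(t)}\cdot\frac{Q(t)}{\bar Q(t)}=u(t)v(t)\ge\frac{m-i}{i-1+K}\cdot\frac{i-1}{n-i}.$$

Hence $\bar P(t)\ge(m-i)/(n-1)$ or $Q(t)\ge(i-1)/(n-1)$. On the other hand,

$$\mu(C)=\Pr\{\mathrm{Bin}(n,\bar P(t))>m-i\},\qquad1-\nu(C)=\Pr\{\mathrm{Bin}(n,Q(t))>i-1\}.$$

Greenberg and Mohri (2014) proved that a binomial variable with mean greater than 1 is at least its mean with probability greater than $1/4$. So one of these two probabilities exceeds $1/4$, contradicting (A.13).

Now let $i=1$ or $i=m$. If $i=1$, then $t\ge b_1$ and $D\subset\{z_1\ge b_1\}$. If $i=m$, then $t\le a_{m-1}=-b_1$, and reflecting the inclusion $C\subset D^*$ gives the same conclusion. On $\{z_1\ge b_1\}$ the statistic $S$ depends on $z_1$ alone. So $D$ agrees almost everywhere with $\{z_1>t'\}$ for some $t'\ge b_1$, and $t'$ is finite by (A.13). Optimality of $D$ requires the two densities of $z_1$ to agree at $t'$. But (A.10), (2.7) and (A.13) give

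$$\frac{f_\nu}{f_\mu}\ge\frac nm\,u(t')\,\frac{\nu(D)}{\mu(D)}>3\,\frac{n(m-1)}{m(n-1)}>1.$$

This proves the claim.

If $E$ is null, then $\{S>0\}$ is minimizing. Otherwise, intersect all the cuts containing $E$ with the complements of all the other cuts. The result is a convex set that contains $E$ and is split by no cut. By Lemma 4, $\rho=e^{S+\kappa}$ almost everywhere on $E$, for some constant $\kappa$. The set $E$ is invariant under reflection, so

$$e^{\kappa}\int_Ee^{S}\,d\mu=\nu(E)=\mu(E)=e^{-\kappa}\int_Ee^{-S}\,d\nu=e^{-\kappa}\int_Ee^{S}\,d\mu.$$

Thus $\kappa=0$, and $\rho>1$ almost everywhere on $\{S>0\}\setminus D$. It follows again that $\{S>0\}$ is minimizing.

Since $\{S>0\}^*=\{S\ge0\}$, part (a) gives $R(\delta)=R_0(\delta)$. Finally, $S$ is not constant, because $R(\delta)<1/2$. The left side of (4.4) therefore decreases continuously in $t$ from $\sup S>0$ to $-\sup S$. Its roots form a compact interval whose endpoints are $T_{\{S>0\}}$ and $T_{\{S\ge0\}}$. □
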